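# How Many Random Runs Does It Take to Discover All Most Specific Sentences?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Gunopulos, Mannila and Saluja finds the most specific sentences of a theory by random greedy runs, and restarts these runs from minimal transversals. In this paper we study the worst case of both steps, for sentences that are sets drawn from $n$ attributes. If every minimal false set has at most three attributes, a run finds each most specific sentence with probability at least $\gamma_3^{-n}$, for an explicit constant $\gamma_3=1.5930\ldots$ We show that this constant is best possible, even for theories with $O(n)$ most specific sentences. For minimal false sets of at most $k$ attributes the best constant is $2-\pi^2/(6k)+O(k^{-2})$. These results follow from a lower bound on the number of linear extensions of a bipartite order, which random biregular orders attain up to a factor $e^{o(n)}$. For false sets of unrestricted size and any fixed number of transversal computations, we also determine the number of runs needed per starting set, up to a polynomial factor.

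## 1 Introduction

Many data mining tasks ask for the maximal members of a family of attribute sets that is closed under taking subsets. Maximal frequent sets are one example, and complements of minimal keys are another. Gunopulos, Mannila and Saluja [10] proposed to find them by *random runs*: scan the attributes in random order, and keep each one that can be kept. Their complete algorithm then computes the minimal transversals of the complements of the sets found, and starts further runs from these.

The experiments in [10] show that a modest number of runs finds most of the maximal sets, after which progress levels off. The journal version [9] bounds the number of queries of a related deterministic algorithm. Other work on random greedy search, such as [2], concerns the size of a typical output. We ask how unlikely the *least* likely output can be, since this decides how long one has to wait for the last maximal set.

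In this paper we consider families on $n$ attributes whose minimal non-members have at most $k$ attributes. Let $\gamma_k$ be the least constant such that a run returns each maximal set of such a family with probability at least $\gamma_k^{-n}$. We prove that

$$\gamma_3=\left(\Big(\frac52\Big)^{1/3}\Big(\frac53\Big)^{1/2}\,\frac{\Gamma(4/3)\Gamma(3/2)}{\Gamma(11/6)}\right)^{6/5}=1.5930\ldots,\qquad \gamma_k=2-\frac{\pi^2}{6k}+O(k^{-2}).$$

The matching examples have only $O(n)$ maximal sets, so the wait is not caused by a large output. They come from random biregular graphs. The more obvious candidates are disjoint unions of small complete hypergraphs [6, 12], but for $k=3$ these give only $10^{1/5}=1.5848\ldots$

The main step is an inequality for linear extensions. Among bipartite orders with given constant degrees on the two sides, disjoint unions of complete bipartite orders have the most linear extensions, by a theorem of Brightwell and Tetali [3] (see also [5]). We determine the least number, up to a factor $e^{o(n)}$. The proof uses Ruozzi's inequality for graph covers [14] and Vontobel's method of counting in random covers [16]. Covers play a similar role in Csikvári's lower bounds for matchings [7]. The quantity they lead to is the Bethe approximation, which Cantwell and Moore [4] used to estimate numbers of linear extensions numerically.

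We then turn to the complete algorithm, with no restriction on $k$. Fix $L$, and allow $L-1$ transversal computations. Up to a polynomial factor, $\tau_L^n$ runs per starting set are sufficient to find all maximal sets, and in the worst case they are necessary. Here $\tau_L>1$ solves $\tau^L=\tau^{L-1}+1$. Thus one transversal computation lowers the base from 2 to the golden ratio.

The paper proceeds as follows. Section 2 relates random runs to linear extensions, and Section 3 proves the lower bounds on the probability. Section 4 constructs the matching examples and presents them as instances of the frequent set problem. Section 5 treats the complete algorithm and minimal keys. Section 6 discusses what remains open.

## 2 Random runs as linear extensions

Let $R$ be a set of $n$ attributes. A *theory* is a nonempty family of subsets of $R$ that is closed under taking subsets. Its members are *true*, and the other subsets of $R$ are *false*. The most specific sentences are the maximal true sets, which we call *maximal sets*. A theory has *width* at most $k$ if every minimal false set has at most $k$ attributes. The basic procedure of [10] is the following.

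**Algorithm Run($x$)** Given a starting set $x\subseteq R$, find a maximal set.

1. List the attributes of $x$, followed by the other attributes in uniformly random order.
2. Set $X=\emptyset$.
3. For each attribute $v$ in the list, add $v$ to $X$ if $X\cup\{v\}$ is true.
4. Return $X$.

Unless a starting set is named, a *run* means Run($\emptyset$). Denote by $\pi(F)$ the probability that a run returns $F$.

**Problem 1** *Given $k$, find the least $\gamma_k$ such that $\pi(F)\ge\gamma_k^{-n}$ for all $n$, all theories of width at most $k$ on $n$ attributes, and all their maximal sets $F$.*

A run returns $F$ whenever $F$ is listed before $R\setminus F$. As in Lubell's argument [11], this gives $\pi(F)\ge1/\binom n{|F|}$, so $\gamma_k\le2$. Note also that $\lceil 2n\gamma_k^n\rceil$ runs find all maximal sets with probability at least $1-2^ne^{-2n}$.

Consider a bipartite graph $G$ on $n$ vertices, with the two sides called *lower* and *upper*. Let $P(G)$ be the probability that a random permutation of the vertices puts the lower end of every edge before its upper end. Then $n!\,P(G)$ is the number of linear extensions of the order defined by $G$. The next lemma is analogous to the use of critical clauses in [13].

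**Lemma 2** *Let $F$ be a maximal set of a theory of width at most $k$. There is a bipartite graph $G$ with lower side $F$, upper side $R\setminus F$ and upper degrees at most $k-1$, such that $\pi(F)\ge P(G)$.*

**Proof:** For each $u\notin F$ choose a minimal false set $W_u\subseteq F\cup\{u\}$. It contains $u$. Join $u$ to the other attributes of $W_u$. Suppose that every $u\notin F$ is listed after its neighbors. By induction along the list, the run accepts each attribute of $F$, and it rejects each $u\notin F$ because $u$ would complete $W_u$. □

We use a discrete version of $P(G)$. Let $\Omega_\ell(G)$ be the number of maps $h$ from the vertices to $\{1,\dots,\ell\}$ such that $h(v)\le h(u)$ for every edge with lower end $v$ and upper end $u$. Generate a random permutation from independent uniform points of $[0,1]$, and round the points to $\ell$ equal intervals. Two points share an interval with probability at most $n^2/\ell$, so

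$$P(G)\le \ell^{-n}\Omega_\ell(G)\le P(G)+n^2/\ell. \tag{1}$$

All logarithms are natural. We write $H$ for entropy, $H(\rho)$ for the binary entropy function, and $I$ for mutual information. For $a,b>0$ define

$$C(a,b)=\frac{\Gamma(1+a+b)}{\Gamma(1+a)\Gamma(1+b)},\qquad \varphi(a,b)=\Big(\frac a{a+b}\Big)^a\Big(\frac b{a+b}\Big)^bC(a,b).$$

## 3 A lower bound for $\pi(F)$

We need one result on graph covers. Consider a finite system of constraints of the form $z\le z'$ on 0/1 variables. An *$M$-cover* of the system replaces each variable by $M$ copies. It replaces each constraint $z\le z'$ by $M$ constraints, placed along some perfect matching between the copies of $z$ and the copies of $z'$. Covers of graphs are defined in the same way. The indicator function of $z\le z'$ is log-supermodular, so the following is a special case of [14, Theorem 4.1].

**Theorem 3 (Ruozzi)** *If such a system has $Z$ solutions, then each of its $M$-covers has at most $Z^M$ solutions.*

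In the next lemma, $\nu$ is a probability distribution with a positive density on $(0,1)$, and $D(X)$ is the relative entropy of the law of $X$ with respect to $\nu$.

**Lemma 4** *Let $G$ have $t$ upper vertices. Let $Y$ be a random variable in $(0,1)$. For each lower vertex $v$, of degree $d_v$, let $X_v$ be a random variable with $0<X_v\le Y$. If the terms on the right are finite, then*

$$-\ln P(G)\le t\,D(Y)+\sum_v\big(D(X_v)+d_v\,I(X_v;Y)\big).$$

**Proof:** Fix $\ell\ge2$. Encode a map $h$ by bits $z_{w,i}$, for vertices $w$ and $1\le i<\ell$, where $z_{w,i}=1$ iff $h(w)>i$. Then $\Omega_\ell(G)$ counts the solutions of the constraints $z_{w,i+1}\le z_{w,i}$ for all vertices $w$, and $z_{v,i}\le z_{u,i}$ for all edges $vu$. An $M$-cover $G'$ of $G$ gives an $M$-cover of this system. Hence $\Omega_\ell(G')\le\Omega_\ell(G)^M$ by Theorem 3.

For each lower vertex $v$, let $\mu_v$ be a distribution on the pairs $(i,j)$ with $1\le i\le j\le\ell$. Let $p_v$ be its first marginal and $I(\mu_v)$ the mutual information of its coordinates. Suppose that all the $\mu_v$ have the same second marginal $q$. We claim that

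$$\ln\Omega_\ell(G)\ge tH(q)+\sum_v\big(H(p_v)-d_vI(\mu_v)\big). \tag{2}$$

The admissible tuples $(\mu_v)$ form a rational polytope. By continuity we may therefore assume that all probabilities are rational. Let $M$ tend to infinity through the multiples of a common denominator, and choose $G'$ by independent uniform matchings.

Consider the maps $h$ on the vertices of $G'$ that have empirical distribution $p_v$ on the copies of each lower vertex $v$, and $q$ on the copies of each upper vertex. Their number is
$$\exp\Big(M\Big(tH(q)+\sum_vH(p_v)\Big)+o(M)\Big).$$
Fix such an $h$ and an edge $vu$ of $G$. The pairs of values along the matching for $vu$ have empirical distribution $\mu_v$ with probability

$$\frac{\prod_i(Mp_v(i))!\,\prod_j(Mq(j))!}{M!\,\prod_{i,j}(M\mu_v(i,j))!}=\exp\big(-MI(\mu_v)+o(M)\big).$$

These events are independent for different edges, and if they all occur then $h$ is counted by $\Omega_\ell(G')$. Since the expectation of $\Omega_\ell(G')$ is at most $\Omega_\ell(G)^M$, we obtain (2).

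Now divide $(0,1)$ into $\ell$ consecutive intervals of $\nu$-measure $1/\ell$. Let $\mu_v$ be the joint law of the intervals containing $X_v$ and $Y$. Rounding increases neither relative entropy nor mutual information, so
$$H(p_v)\ge\ln\ell-D(X_v),\qquad H(q)\ge\ln\ell-D(Y),\qquad I(\mu_v)\le I(X_v;Y).$$
Substitute these in (2), use (1), and let $\ell\to\infty$. □

A Dirichlet distribution turns the lemma into a closed formula.

**Theorem 5** *Let $G$ have $f\ge1$ lower vertices, $t\ge1$ upper vertices and at most $m$ edges, where $m>0$. Let $n=f+t$. Then*

$$P(G)\ge\varphi\Big(\frac fm,\frac tm\Big)^m=\frac{f^ft^t}{n^n}\left(\frac{\Gamma(1+n/m)}{\Gamma(1+f/m)\,\Gamma(1+t/m)}\right)^m.$$

**Proof:** Put $a=f/m$, $b=t/m$ and $C=C(a,b)$. Let $\nu$ be the distribution $\mathrm{Beta}(b,a)$, whose density is
$$w(z)=\frac{abC}{a+b}\,z^{b-1}(1-z)^{a-1}.$$
Let $(X,Y-X,1-Y)$ have the Dirichlet distribution with parameters $(b,1,a)$. The density of $(X,Y)$ on $0<x<y<1$ and its two marginals are

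$$g(x,y)=abC\,x^{b-1}(1-y)^{a-1},\qquad p(x)=bC\,x^{b-1}(1-x)^a,\qquad q(y)=aC\,y^b(1-y)^{a-1}.$$

Therefore

$$\frac{p(x)}{w(x)}=\frac{a+b}a(1-x),\qquad \frac{q(y)}{w(y)}=\frac{a+b}b\,y,\qquad \frac{g(x,y)}{p(x)q(y)}=\frac1{C(1-x)^ay^b}.$$

Raise these ratios to the powers $a$, $b$ and $1$, and multiply. The product is the constant $1/\varphi(a,b)$. The logarithms of the three ratios are integrable, and taking their expectations gives

$$aD(X)+bD(Y)+I(X;Y)=-\ln\varphi(a,b). \tag{3}$$

The theorem follows from Lemma 4 with $X_v=X$ for all $v$, since $I(X;Y)\ge0$. □

For $k\ge3$, $r=k-1$ and $0<\rho<1$, define

$$\lambda_k(\rho)=H(\rho)-r(1-\rho)\ln C\Big(\frac{\rho}{r(1-\rho)},\frac1r\Big).$$

Lemma 2 and Theorem 5, with $m=r(n-|F|)$, give the following bound.

**Theorem 6** *Let $F$ be a maximal set of a theory of width at most $k$, and let $|F|=\rho n$ with $0<\rho<1$. Then $\pi(F)\ge e^{-n\lambda_k(\rho)}$.*

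If $F=\emptyset$ or $F=R$, then $F$ is the only maximal set and $\pi(F)=1$.

Theorem 6 uses only the average degree of the lower vertices. To obtain the exact constant for $k=3$, we also use the fact that the degrees are integers.

**Theorem 7** *Let $\lambda=-\frac65\ln\varphi(\frac13,\frac12)=0.46565\ldots$ Every maximal set $F$ of a theory of width at most 3 satisfies $\pi(F)\ge e^{-\lambda n}$.*

**Proof:** Take $G$ from Lemma 2 and delete its isolated lower vertices. This does not change $P(G)$. Let $f$ lower and $t$ upper vertices remain. There are at most $2t$ edges.

Let $\nu=\mathrm{Beta}(\frac12,\frac13)$ and $Y\sim\mathrm{Beta}(\frac32,\frac13)$. For $0\le\varepsilon\le\frac1{25}$ let $X_\varepsilon=YB_\varepsilon$, where $B_\varepsilon\sim\mathrm{Beta}(\frac12+\varepsilon,1-\varepsilon)$ is independent of $Y$. Then $(X_\varepsilon,Y-X_\varepsilon,1-Y)$ is Dirichlet with parameters $(\frac12+\varepsilon,1-\varepsilon,\frac13)$. In particular $X_\varepsilon\sim\mathrm{Beta}(\frac12+\varepsilon,\frac43-\varepsilon)$. Write $D_\varepsilon=D(X_\varepsilon)$ and $I_\varepsilon=I(X_\varepsilon;Y)$.

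For $\varepsilon=0$ this is the pair used in Theorem 5, with $a=\frac13$ and $b=\frac12$. With $\psi=\Gamma'/\Gamma$ we have

$$D_0=\ln\tfrac52+\psi(\tfrac43)-\psi(\tfrac{11}6)=\ln10+\tfrac95-\tfrac{2\pi}{\sqrt3}=0.47498\ldots$$

So $\delta=D_0-\lambda$ satisfies $0<\delta<0.01$, and (3) becomes

$$D(Y)+2(I_0+\delta/3)=\lambda. \tag{4}$$

Next we differentiate in $\varepsilon$. The relative entropy of $\mathrm{Beta}(\alpha,\beta)$ with respect to $\mathrm{Beta}(\alpha_0,\beta_0)$ is
$$\ln\frac{\mathrm B(\alpha_0,\beta_0)}{\mathrm B(\alpha,\beta)}+(\alpha-\alpha_0)\big(\psi(\alpha)-\psi(\alpha+\beta)\big)+(\beta-\beta_0)\big(\psi(\beta)-\psi(\alpha+\beta)\big),$$
where $\mathrm B$ is the beta function. When $\alpha$ increases with $\alpha+\beta$ fixed, its derivative is $(\alpha-\alpha_0)\psi'(\alpha)-(\beta-\beta_0)\psi'(\beta)$. The case $\alpha_0=\beta_0=1$ gives minus the differential entropy $\mathsf h$. Since $I_\varepsilon=\mathsf h(X_\varepsilon)-\mathsf h(B_\varepsilon)-\mathbb E\ln Y$, we find

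$$D'_\varepsilon=\varepsilon\psi'(\tfrac12+\varepsilon)-(1-\varepsilon)\psi'(\tfrac43-\varepsilon),\qquad I'_\varepsilon=(\tfrac13-\varepsilon)\psi'(\tfrac43-\varepsilon)+\varepsilon\psi'(1-\varepsilon)>0.$$

In our range of $\varepsilon$, the series $\psi'(x)=\sum_{j\ge0}(x+j)^{-2}$ gives $\psi'(\frac12+\varepsilon)<5$, $\psi'(1-\varepsilon)<2$ and $\psi'(\frac43-\varepsilon)>1$. Hence

$$D'_\varepsilon+2I'_\varepsilon=\varepsilon\big(\psi'(\tfrac12+\varepsilon)+2\psi'(1-\varepsilon)\big)-(\tfrac13+\varepsilon)\psi'(\tfrac43-\varepsilon)\le8\varepsilon-\tfrac13 .$$

The integral of the right side over $[0,\frac1{25}]$ is $\frac4{625}-\frac1{75}<-0.0069<-2\delta/3$. Thus for $\varepsilon=\frac1{25}$,

$$D_\varepsilon+2I_\varepsilon\le\lambda+2I_0+\delta/3,\qquad D_\varepsilon+I_\varepsilon\le\lambda+I_0+\delta/3 ,$$

where the second inequality uses $I_\varepsilon\ge I_0$.

Choose $X_v=X_{1/25}$ if $d_v\le2$, and $X_v=X_0$ if $d_v\ge3$. In every case
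$$D(X_v)+d_vI(X_v;Y)\le\lambda+d_v(I_0+\delta/3).$$
By Lemma 4 and (4),
$$-\ln P(G)\le tD(Y)+f\lambda+2t(I_0+\delta/3)=(f+t)\lambda\le n\lambda.\qquad\square$$

## 4 Hiding a frequent set from the randomized algorithm

In this section we construct examples that match the bounds of Section 3. We first show that $\varphi$ is also the constant in an integral inequality. The inequality goes back to Schmidt [15], and we include a short proof of the form we need.

**Lemma 8** *Let $0<a,b<1$. Let $\alpha,\beta$ be nonnegative step functions on $[0,1]$ with $\int\alpha^{1/(1-a)}=\int\beta^{1/(1-b)}=1$. Then $\iint_{x<y}\alpha(x)\beta(y)\,dx\,dy\le\varphi(a,b)$.*

**Proof:** Put $A=\int_0^1\alpha$, $g(y)=A^{-1}\int_0^y\alpha$ and $w=\int_0^1g^{1/b}$. The double integral equals $A\int g\beta$, which is at most $Aw^b$ by Hölder's inequality. The substitution $z=g(y)$ and a second use of Hölder's inequality give

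$$\frac1{C(a,b)}=\int_0^1(1-z^{1/b})^a\,dz=\frac1A\int_0^1(1-g^{1/b})^a\,\alpha\le\frac{(1-w)^a}A.$$

So the double integral is at most $C(a,b)(1-w)^aw^b$. This is largest at $w=b/(a+b)$, where it equals $\varphi(a,b)$. □

**Theorem 9** *Fix integers $d,r\ge2$. Let $n\to\infty$ through the multiples of $d+r$, and put $m=drn/(d+r)$. The minimum of $P(G)$ over the bipartite graphs on $n$ vertices with all lower degrees $d$ and all upper degrees $r$ is $\varphi(1/d,1/r)^m\,e^{o(n)}$.*

**Proof:** The lower bound is Theorem 5. For the upper bound put $a=1/d$ and $b=1/r$. Take $am$ lower vertices with $d$ half-edges each and $bm$ upper vertices with $r$ half-edges each. Form $G$ by matching the lower and upper half-edges uniformly at random. For now, parallel edges are allowed.

Fix $\ell$. Consider the maps $h$ into $\{1,\dots,\ell\}$ with empirical distribution $p$ on the lower vertices and $q$ on the upper vertices. There are at most $e^{m(aH(p)+bH(q))}$ of them. Each is counted by $\Omega_\ell(G)$ with the same probability $\theta$.

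The labels that $h$ gives to the half-edges also have distributions $p$ and $q$. Consider all pairs of words $i_1\dots i_m$ and $j_1\dots j_m$ with these empirical distributions. Then $\theta$ is the fraction of such pairs that satisfy $i_e\le j_e$ for every $e$. The total number of such pairs is at least $(m+1)^{-2\ell}e^{m(H(p)+H(q))}$.

Put $S=\sum_{i\le j}p_i^{1-a}q_j^{1-b}$. In the expansion of $S^m$, each pair with $i_e\le j_e$ for every $e$ contributes $e^{-m((1-a)H(p)+(1-b)H(q))}$. Therefore

$$S^m\ge\theta\,(m+1)^{-2\ell}\,e^{m(aH(p)+bH(q))}.$$

So the maps with distributions $p,q$ contribute at most $(m+1)^{2\ell}S^m$ to the expectation of $\Omega_\ell(G)$.

To bound $S$, apply Lemma 8 to the step functions with values $(\ell p_i)^{1-a}$ and $(\ell q_i)^{1-b}$ on the $i$th of $\ell$ equal intervals. It shows that the terms with $i<j$ sum to at most $\ell^{a+b}\varphi(a,b)$. Since $a,b\le\frac12$, the terms with $i=j$ sum to at most $\sum_i\sqrt{p_iq_i}\le1$.

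There are at most $(m+1)^{2\ell}$ pairs $p,q$, and $n=(a+b)m$. By (1),

$$\mathbb E\,P(G)\le(m+1)^{4\ell}\big(\varphi(a,b)+\ell^{-a-b}\big)^m.$$

This holds for every $\ell$, so $\mathbb E\,P(G)\le\varphi(a,b)^me^{o(n)}$. Finally, the probability that $G$ has no parallel edges tends to $e^{-(d-1)(r-1)/2}>0$ [1]. Conditioning on this event increases the expectation by at most a constant factor. □

We now turn these graphs into data. In a 0/1 relation, a set of attributes is *$\sigma$-frequent* if at least a fraction $\sigma$ of the rows have a 1 in all its attributes. A theory with $N$ maximal sets is the family of $(1/N)$-frequent sets of the relation whose rows are these $N$ sets.

**Theorem 10** *Fix integers $k\ge3$ and $d\ge2$, and let $\rho=(k-1)/(k-1+d)$. For all large multiples $n$ of $k-1+d$ there are a 0/1 relation with $n$ attributes and $O(n)$ rows, and a threshold $\sigma$, with the following properties. The $\sigma$-frequent sets form a theory of width at most $k$ with $O(n)$ maximal sets. One maximal set $F$ has $|F|=\rho n$ and*
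$$\pi(F)=e^{-n\lambda_k(\rho)+o(n)}.$$

**Proof:** Take a minimizing graph $G$ in Theorem 9 with $r=k-1$, and let $F$ be its lower side. Call a set false if it contains two upper vertices, or an upper vertex together with all its neighbors. This theory has width at most $k$. Its maximal sets are $F$ and the sets $(F\setminus\{v\})\cup\{u\}$, one for each edge $vu$. Take these $m+1$ sets as the rows, and let $\sigma=1/(m+1)$.

A run returns $F$ exactly when every upper vertex is listed after all its neighbors. Hence $\pi(F)=P(G)$. The result follows because $\varphi(1/d,1/r)^m=e^{-n\lambda_k(\rho)}$. □

A different distribution on the permutations does not help, as long as it is chosen without looking at the data. Indeed, averaged over all renamings of the attributes, the probability of finding $F$ is still $P(G)$.

We can now return to Problem 1.

**Theorem 11** *We have $\gamma_3=\varphi(\frac13,\frac12)^{-6/5}=1.5930\ldots$ For every $k\ge3$, with $d$ ranging over the integers,*

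$$\sup_{d\ge2}\lambda_k\Big(\frac{k-1}{k-1+d}\Big)\le\ln\gamma_k\le\sup_{0<\rho<1}\lambda_k(\rho). \tag{5}$$

*As $k\to\infty$, $\gamma_k=2-\pi^2/(6k)+O(k^{-2})$.*

**Proof:** Theorems 6 and 10 give (5). The value of $\gamma_3$ follows from Theorem 7, and from Theorem 10 with $k=d=3$.

For the last claim we use Euler's product for $\Gamma$, which gives

$$C(a,b)=\prod_{j\ge1}\Big(1+\frac{ab}{j(j+a+b)}\Big).$$

In particular $C\ge1$, so $\lambda_k(\rho)\le H(3/4)<\ln2$ for $\rho\ge3/4$. For $\rho\le3/4$, both $a=\rho/(r(1-\rho))$ and $b=1/r$ are $O(1/k)$. Hence $\ln C(a,b)=\frac{\pi^2}6ab+O(k^{-3})$, and uniformly in this range

$$\lambda_k(\rho)=H(\rho)-\frac{\pi^2\rho}{6r}+O(k^{-2}).$$

Since $H(\rho)\le\ln2-2(\rho-\frac12)^2$, the right side of (5) is at most $\ln2-\pi^2/(12k)+O(k^{-2})$. The choice $d=r$ gives $\rho=\frac12$, and so gives the same estimate from below for the left side. □

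The following table gives numerical values, rounded outwards. The lower bounds use $d=k$.

| Width $k$ | $\gamma_k$ at least | $\gamma_k$ at most |
|---|---|---|
| 3 | 1.5930 | 1.5931 |
| 4 | 1.6766 | 1.6768 |
| 5 | 1.7309 | 1.7312 |
| 6 | 1.7693 | 1.7697 |

## 5 Finding minimal keys with few transversal computations

Theorem 10 concerns runs from the empty set. Once its other maximal sets are known, one transversal computation reveals $F$. In this section we measure how much such computations can help in theories of unrestricted width.

The algorithm All_MSS of [10] has positive integer parameters $k_1$ and $k_2$, and we divide it into *phases*. Phase 1 makes $k_1$ runs from the empty set. Each later phase computes the minimal transversals of the complements of the maximal sets found so far, and makes $k_2$ runs from each of them. The algorithm stops after a phase that finds nothing new, and at that point it has found all maximal sets [10, Theorem 2].

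To find the minimal keys of a relation, the algorithm is applied to the theory of *anti-keys*, the complements of keys. Every theory arises in this way, by the construction used in [10, Theorem 9]. Given the minimal false sets $W_1,\dots,W_N$, take a row of zeros, and for each $i$ a row with the value $i$ on $W_i$ and 0 elsewhere. A set is a key of this relation iff it meets every $W_i$. In particular, the theory of Theorem 10 consists of the anti-keys of a relation with $O(n^2)$ rows.

**Problem 12** *Given $L$, how large must $k_1$ and $k_2$ be for the first $L$ phases to find all maximal sets?*

Let $\tau=\tau_L>1$ satisfy $\tau^{-1}+\tau^{-L}=1$. Thus $\tau_1=2$, $\tau_2=1.618\ldots$ and $\tau_3=1.465\ldots$ By the binomial theorem,

$$\binom{s+t}s\le\tau^{Ls+t}. \tag{6}$$

**Theorem 13** *For every theory on $n$ attributes, if $k_1,k_2\ge2n\tau_L^{\,n+L}$, then the first $L$ phases find all maximal sets with probability at least $1-L(3/e^2)^n$.*

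**Proof:** Call a set *covered* if it lies in a maximal set that has been found. The starting sets of a phase are the minimal uncovered sets.

Fix a maximal set $F$, and put $t=n-|F|$ and $s=\lceil|F|/L\rceil$. We show by induction that, barring failures of small probability, every subset of $F$ with at most $js$ attributes is covered after phase $j$.

Let $y$ be such a subset that is uncovered before phase $j$. It contains a starting set $x$. We have $|x|\ge(j-1)s$, trivially for $j=1$ and by induction otherwise. So $|y\setminus x|\le s$. A run from $x$ covers $y$ if it lists $y\setminus x$ before $R\setminus F$. By (6), this has probability at least $1/\binom{s+t}s\ge\tau^{-n-L}$. Hence phase $j$ fails to cover $y$ with probability at most $e^{-2n}$.

There are at most $L\,3^n$ triples $(j,F,y)$. If no failure occurs, every $F$ is covered after phase $L$, and so has been found. □

The next theorem shows that the base $\tau_L$ cannot be lowered, even when the input and the output have polynomial size.

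**Theorem 14** *Fix $L\ge1$. For all large $n$ there is a relation with $n$ attributes, $O(n^{L+1})$ rows and $O(n^{L+1})$ minimal keys, with the following property. If $k_1,k_2\le K$, then the first $L$ phases find all minimal keys with probability $O(Kn^{3L+2}\tau_L^{-n})$. The same holds for the maximal frequent sets of a 0/1 relation at a suitable threshold.*

**Proof:** Let $T_n$ be the sum of $\binom{s+t}s$ over the nonnegative integers $s,t$ with $Ls+t=n$. Then $T_n=1$ for $0\le n<L$, and $T_n=T_{n-1}+T_{n-L}$ afterwards. Hence $T_n\ge\tau^{n-L}$, and we can choose $s,t$ with
$$Ls+t=n,\qquad \binom{s+t}s\ge\frac{\tau^{n-L}}{n+1}.$$
Both $s$ and $t$ tend to infinity with $n$.

Split the attributes into blocks $A_1,\dots,A_L$ of size $s$ and a set $U$ of size $t$. Put $F=A_1\cup\dots\cup A_L$. The *depth* of a set $X$ is the largest $j\in\{0,\dots,L\}$ such that $A_1\cup\dots\cup A_j\subseteq X$. Call $X$ true if

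$$\mathrm{depth}(X)+|X\cap U|\le L.$$

The only maximal set of depth $L$ is $F$. The maximal sets of depth $j<L$ are the sets $(F\setminus\{v\})\cup B$ with $v\in A_{j+1}$, $B\subseteq U$ and $|B|=L-j$. Every minimal false set has the form $A_1\cup\dots\cup A_j\cup B$ with $B\subseteq U$ and $|B|=L+1-j$. Both collections have $O(n^{L+1})$ members. The constructions above therefore realize the theory both by anti-keys and by frequent sets, with $O(n^{L+1})$ rows.

Call phase $j$ *lucky* if it finds a set of depth at least $j$. If $F$ is found in the first $L$ phases, one of them is lucky. We bound the probability that phase $j\le L$ is lucky, given any history with no earlier lucky phase.

First consider the starting sets. The complement of each set found so far has the form $\{v\}\cup(U\setminus B)$ with $v\in A_1\cup\dots\cup A_{j-1}$. Each minimal transversal $x$ of these complements thus has three properties.

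- It is disjoint from $A_j$.
- It has $|x\cap U|\le L+1$, because all its proper subsets are covered, and hence true.
- It is determined by $x\cap U$. Indeed, $x\cap F$ consists exactly of the attributes $v$ of those complements that $x\cap U$ does not meet.

So there are at most $n^{L+1}$ starting sets. These statements also hold in phase 1, where $x=\emptyset$.

Now consider a run from $x$. Suppose that $L$ attributes of $U\setminus x$ are listed before the last attribute of $A_j$. If they are all accepted, the output has depth 0. If one is rejected, the current set $X$ has $\mathrm{depth}(X)<j$ and $\mathrm{depth}(X)+|X\cap U|=L$, so its depth can never increase. In both cases the output has depth less than $j$.

Put $t'=|U\setminus x|\ge t-L-1$. It follows that the run reaches depth $j$ with probability at most

$$\binom{s+L-1}s\Big/\binom{s+t'}s\le n^{2L}\Big/\binom{s+t}s .$$

Summing over $L$ phases, $n^{L+1}$ starting sets and $K$ runs from each gives the bound. □

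## 6 Discussion

We have determined the worst-case base for the probability that a random run finds a given maximal set. The base is exact for width 3, and is known up to $O(k^{-2})$ for width $k$. For unrestricted width we have also found the exact base for the number of runs per starting set, when the number of phases is fixed. All the examples have polynomially many maximal sets. The levelling off observed in [10] can therefore last for exponentially many runs, even on small relations.

The lower bounds on $\pi(F)$ also have a positive reading. Random runs alone list, with high probability, the minimal transversals of a hypergraph with edges of size at most $k$ in time $\gamma_k^n\,\mathrm{poly}(n)$, for fixed $k$. For the widths in our table, and for all large $k$, this base is smaller than the base $2-1/k$ of monotone local search [8]. Our examples show the limit of this particular algorithm. They do not limit other listing algorithms, and they do not show that a theory can have $\gamma_k^n$ maximal sets.

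Two questions remain. The first is to close the small gap in (5) for $k\ge4$, where the worst graphs may have to mix lower vertices of different degrees. The second is to combine our two settings. The theory of Theorem 14 has large minimal false sets, and we do not know the best base for width $k$ and $L\ge2$ phases.
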